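\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\diver}{div}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}

\title{Minimax estimation of a velocity field\\ from noisy particle positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax pointwise mean squared error for estimating the velocity field of a $d$-dimensional continuity equation from $N$ particles. The particles are observed with time step $h$, and every position, including the initial one, carries a Gaussian error of size $\sigma$. For Lipschitz fields the rate, capped at one, is
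\[
h^2+N^{-2/d}+\Big(\frac{\sigma^2h}{N}\Big)^{2/(d+5)}+\frac{\sigma^2h}{\log\big(e+N(\sigma^2h)^{(d+3)/2}\big)}.
\]
The upper and lower bounds match up to constants for all $N$, $h$ and $\sigma$. We obtain the corresponding rate for every Hölder exponent $\beta\ge1$ in space and $\alpha>0$ in time, and for time-independent fields. Revealing the initial positions removes exactly the last term.
\end{abstract}

\section{Introduction}

\subsection{Motivation and related work}

The density of a cloud of particles carried by a velocity field $v_t$ obeys the continuity equation
\begin{equation}\label{eq:cont}
\partial_t\mu_t+\diver(\mu_tv_t)=0 .
\end{equation}
The choice $v_t=-\nabla V_t-\nabla\log\mu_t$ gives the Fokker--Planck equation, and an additional term $F*\mu_t$ gives the McKean--Vlasov equation. Estimating $v$ from tracked particles is therefore a common first step for inference in both models.

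This is the approach of \citet{MO}. They observe $N$ particles with time step $h$ and average noisy difference quotients with Nadaraya--Watson weights. For a Lipschitz field and a fixed noise level, their main theorem gives mean squared errors of order
\begin{equation}\label{eq:MO}
h^2+N^{-2/(d+2)}\qquad\text{and}\qquad h^2+(Nh^2)^{-2/(d+2)} .
\end{equation}
The first bound is for independent errors on the quotients, and the second is for errors obtained by differencing noisy positions. In both cases the kernel weights are computed from exact positions. The theorem also assumes bounds on $\nabla\diver v_t$ and $\nabla\log\mu_0$, and it has no matching lower bound.

The sharp results that we know of also use exact positions. \citet{YBM} treat noiseless trajectories of gradient fields on a cube. For smoothness $\beta$ in space and $\alpha\le\beta$ along trajectories, they prove the minimax rate $h^{2\alpha}+N^{-2\beta/d}$ in integrated squared error. \citet{Sch} and \citet{SS} study autonomous equations with noisy observations. With a known grid of initial positions and a bounded number of observations per trajectory, they find the rate $h^{2\beta}+(Nh^2)^{-2\beta/(2\beta+d)}$. \citet{Hen} allows many observations per trajectory, for Lipschitz fields and known random initial positions. When these positions fill a $d$-dimensional set, his bound on the mean error is $h+(\log N/N)^{1/d}+(h/N)^{1/(d+5)}$, which is optimal up to the logarithm.

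If all positions are noisy, the points at which the field is sampled are themselves unknown. This is an errors-in-variables problem. With Gaussian errors of fixed size, such problems have logarithmic rates \citep{FT}. Deconvolution with vanishing error variance is studied by \citet{Del} and \citet{DM}, among others. Here we find the exact rate for velocity fields in this setting, and we also replace both bounds in \eqref{eq:MO} by optimal ones.

Several ingredients come from earlier work. Smoothing a trajectory before differentiating it is classical \citep{Var}. Estimating the flow and then searching for the trajectories that pass through the target point is the strategy of \citet{Hen}. Our spatial weights are a periodic multivariate version of the local polynomial estimator of \citet{DFC}. Conjugated translation flows were used for lower bounds by \citet{SS}.

\subsection{Setting}

We normalize the period and the time horizon to one and write $\Pi^d=\R^d/\Z^d$. The field $v:[0,1]\times\R^d\to\R^d$ is periodic in space. The particles solve
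\[
\dot X^i_t=v_t(X^i_t),\qquad i=1,\dots,N,
\]
where $X_0^1,\dots,X_0^N$ are i.i.d.\ with an unknown density $\mu_0$ on $\Pi^d$. The law of $X^i_t$ then solves \eqref{eq:cont}. We lift the trajectories to $\R^d$. Let $h=1/M$ and $t_j=jh$, and put
\begin{equation}\label{eq:data}
Z_{j,i}=X^i_{t_j}+\sigma\xi_{j,i},\qquad j=0,\dots,M .
\end{equation}
The $\xi_{j,i}$ are standard Gaussian vectors in $\R^d$, independent of each other and of the initial positions, and $\sigma\ge0$ is known.

We observe the \emph{record} of each particle, that is, $(Z_{0,i},\dots,Z_{M,i})$ up to a common translation by $\Z^d$. Equivalently, we observe $Z_{0,i}$ as a point of the torus, together with the noisy difference quotients
\begin{equation}\label{eq:quot}
Y_{j,i}+\sigma\frac{\xi_{j+1,i}-\xi_{j,i}}{h},\qquad\text{where } Y_{j,i}=\frac{X^i_{t_{j+1}}-X^i_{t_j}}{h},\quad 0\le j<M .
\end{equation}

The field has Hölder exponent $\beta\in[1,\infty)$ in space and $\alpha\in(0,\infty]$ in time. By convention, $\alpha=\infty$ means that it does not depend on time. The density $\mu_0$ is bounded above and below, and need not be continuous. The resulting class $\cP$ of pairs $(v,\mu_0)$ is defined in Section~\ref{sec:ass}. Our object of study is
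\[
\cR(t,x)=\inf_{\hat v}\ \sup_{(v,\mu_0)\in\cP}\E|\hat v-v_t(x)|^2 ,
\]
where $\hat v$ ranges over all measurable functions of the data. Throughout,
\[
s=\sigma\sqrt h,\qquad \gamma=\alpha\wedge\beta,\qquad q=2\beta+d+\frac{2\beta}{\gamma}+\frac{\beta}{\alpha}\ \ge\ d+4 .
\]

\subsection{Results and organization of the paper}

\begin{teo}[Minimax MSE; informal]\label{thm:A}
Uniformly in $N,M\ge1$, $\sigma\ge0$ and $(t,x)$,
\begin{equation}\label{eq:rate}
\cR(t,x)\asymp1\wedge\left[h^{2\gamma}+N^{-2\beta/d}+\Big(\frac{s^2}{N}\Big)^{2\beta/q}+\Big(\frac{s^2}{\log(e+Ns^{q-2})}\Big)^{\beta}\right].
\end{equation}
\end{teo}

All four terms are needed. For Lipschitz fields ($\alpha=\beta=1$) and $\sigma=1$ the regimes are as follows.
\[
\begin{array}{c|c}
\text{number of time steps}&\text{order of }\cR(t,x)\\ \hline
M\le\log N& M^{-2}\\
\log N\le M\le N^{2/(d+3)}& \big(M\log(e+NM^{-(d+3)/2})\big)^{-1}\\
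N^{2/(d+3)}\le M\le N^{5/d}& (NM)^{-2/(d+5)}\\
N^{5/d}\le M& N^{-2/d}
\end{array}
\]
With frequent observations, the error is thus of smaller order than both bounds in \eqref{eq:MO}, although no exact position is used. On the other hand, the risk is always at least of order $h/\log(e+N)$. An error of order $h^2$ therefore requires exponentially many particles. For $\sigma=0$ and $\alpha\le\beta$, \eqref{eq:rate} reduces to the pointwise analogue of the rate of \citet{YBM}.

The next result shows where the last term comes from.

\begin{teo}[Known initial positions; informal]\label{thm:B}
If the initial positions are also observed exactly, then $\sup_t\cR(t,x)$ has the order \eqref{eq:rate} with the last term deleted.
\end{teo}

For $\alpha=\beta=1$ this is the square of the rate of \citet{Hen}, without the logarithm. Finally we return to the two noise models behind \eqref{eq:MO}.

\begin{teo}[Noisy difference quotients; informal]\label{thm:C}
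Let $\alpha=\beta=1$. Suppose that we observe the exact positions at the target time and noisy difference quotients at all steps. The minimax rates for independent and for differenced errors are, respectively, and capped at one,
\[
h^2+N^{-2/d}+(\sigma^2h/N)^{2/(d+3)}\qquad\text{and}\qquad h^2+N^{-2/d}+(\sigma^2h/N)^{2/(d+5)} .
\]
\end{teo}

For $\sigma=1$, each third term is a weighted geometric mean of the two terms of the corresponding bound in \eqref{eq:MO}. These rates are therefore never worse than \eqref{eq:MO}. As $N\to\infty$, they are of strictly smaller order whenever $h^2$ is negligible in \eqref{eq:MO}.

The main idea of the upper bound is to label each particle by its average position over a time window of fixed length. The label is observed with a Gaussian error of order $s$, and it determines the trajectory. Its error is independent of the errors in the estimated displacement and velocity, so it can be removed by deconvolution. In the lower bound, the same Gaussian error hides fields that oscillate on scales slightly below $s$.

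Section~\ref{sec:con} defines the estimator and the class $\cP$. Section~\ref{sec:main} states Theorem~\ref{thm:A} precisely and proves the upper bound, and Section~\ref{sec:low} proves the lower bound. Section~\ref{sec:exact} treats Theorems~\ref{thm:B} and~\ref{thm:C}. Regularity estimates for the flow are in Section~\ref{sec:reg}, and the remaining lemmas are in Section~\ref{sec:tec}.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm and for the order of a multi-index, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $e_1,\dots,e_d$ for the standard basis. Functions on $\Pi^d$ are identified with periodic functions on $\R^d$. For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, the norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder seminorms of those of order $\ell$. In particular, $C^1$ means bounded and Lipschitz. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$ and the parameters of $\cP$. A subscript indicates further dependence.

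\section{Construction of the estimator and assumptions}\label{sec:con}

The estimator depends on $\sigma$ and on the parameters of $\cP$. It uses the bound $L$ from Assumption~1 and the constants $T_0$ and $\lambda$ from Lemma~\ref{lem:reg}.

\subsection{Bandwidths}

To a spatial scale $\theta\in(0,1]$ we attach an accuracy $\eps$ and two time scales:
\begin{equation}\label{eq:scales}
\eps=\theta^\beta,\qquad\tau=\theta^{\beta/\alpha},\qquad\delta=\theta^{\beta/\gamma}=\theta\wedge\tau,\qquad\text{so that}\quad\theta^q=\eps^2\theta^d\delta^2\tau .
\end{equation}
We will smooth along trajectories on the scale $\delta$, and at a fixed point of space on the scale $\tau$. Put
\begin{equation}\label{eq:thetastar}
H=Ns^{q-2},\qquad\theta_*=\max\Big\{h^{\gamma/\beta},\ N^{-1/d},\ (s^2/N)^{1/q},\ \frac{s}{\sqrt{\log(e+H)}}\Big\}.
\end{equation}
The estimator uses $\theta=C_1\theta_*$, where $C_1=\max\{\lceil\gamma\rceil+1,(1+4/T_0)^{1/2}\}$. Fix $\theta_0>0$ with $2\theta_0\le T_0$ and, if $\alpha<\infty$, with $2\theta_0\lceil\alpha\rceil\le1$. If $\theta>\theta_0$ we set $\hat v=0$. In the rest of the construction, $\theta\le\theta_0$.

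\subsection{Deconvolution weights}\label{sec:dec}

Fix a nonzero Schwartz function $\kappa\ge0$ whose Fourier transform $\mathcal F\kappa(\omega)=\int e^{-\ii\omega\cdot u}\kappa(u)\,du$ is supported in the unit ball. The square of a real Schwartz function with spectrum in the ball of radius $1/2$ will do. For a multi-index $k$ and $\rho\ge0$, define real Schwartz functions by
\[
\kappa_k(u)=u^k\kappa(u),\qquad\mathcal F\kappa_{k,\rho}(\omega)=e^{\rho^2|\omega|^2/2}\mathcal F\kappa_k(\omega).
\]
Let $c_\kappa>0$ be the least eigenvalue of the matrix $(\int\kappa_{k+l})_{|k|,|l|<\beta}$.

Suppose we are given points $W_1,\dots,W_N\in\Pi^d$ and a noise level $\varsigma\ge0$. For a bandwidth $\vartheta\in(0,1]$ and a point $a\in\R^d$, put
\[
Q_k(y)=\vartheta^{-d}\sum_{z\in\Z^d}\kappa_{k,\varsigma/\vartheta}\Big(\frac{y+z}{\vartheta}\Big),\qquad
\hat S=\Big(\frac1N\sum_{i=1}^NQ_{k+l}(W_i-a)\Big)_{|k|,|l|<\beta}.
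\]
Call $\vartheta$ \emph{admissible} at $a$ if all eigenvalues of $\hat S$ are at least $\lambda c_\kappa/2$. Select the smallest admissible bandwidth in $\{\theta,2\theta,4\theta,\dots\}\cap(0,1]$, and use it to define
\begin{equation}\label{eq:Omega}
\Omega_i(a)=\frac1N\sum_{|k|<\beta}(\hat S^{-1})_{0k}\,Q_k(W_i-a).
\end{equation}
If no candidate is admissible, set $\Omega_i(a)=0$. As with nearest-neighbour rules, the bandwidth grows where the sample has a gap.

\subsection{Estimator for \texorpdfstring{$v_t$}{vt}}\label{sec:est}

\emph{Blocks.} Let $n=\lceil\delta/h\rceil$. Since $\delta\ge C_1h$, we have $n\ge\lceil\gamma\rceil+1$ and $\delta\le nh\le2\delta$. Form the blocks
\[
I_b=\{(b-1)n,\dots,bn-1\},\qquad 1\le b\le B=\lfloor(M+1)/n\rfloor\asymp1/\delta,
\]
and let $r_b$ be the midpoint of the times $t_j$, $j\in I_b$. For $k=0,1$, let $(w^k_{b,j})_{j\in I_b}$ be the vector of least Euclidean norm such that $\sum_jw^k_{b,j}P(t_j)=P^{(k)}(r_b)$ for all polynomials $P$ of degree at most $\lceil\gamma\rceil$.

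\emph{Labels.} Let $J_b$ be a union of $\lfloor T_0/(nh)\rfloor$ consecutive blocks, one of which is $I_b$. Its cardinality $m$ satisfies $T_0/2\le mh\le T_0$. Define the observed label, displacement and velocity of particle $i$ by
\[
W_{b,i}=\frac1m\sum_{j\in J_b}Z_{j,i},\qquad D_{b,i}=\sum_{j\in I_b}w^0_{b,j}Z_{j,i}-W_{b,i},\qquad U_{b,i}=\sum_{j\in I_b}w^1_{b,j}Z_{j,i}.
\]
The record determines $D_{b,i}$, $U_{b,i}$, and $W_{b,i}$ modulo $\Z^d$. Let $\Omega_{b,i}$ be the weights \eqref{eq:Omega} for the points $(W_{b,i})_i$ and the noise level $\varsigma=\sigma/\sqrt m$.

\emph{Inversion.} We look for the label of the trajectory that passes through $x$ at time $r_b$. Put
\[
\hat\Psi_b(a)=a+\sum_i\Omega_{b,i}(a)D_{b,i},\qquad\cG=\{a\in\eps\Z^d:|a-x|\le L+\sqrt d\},
\]
and let $\hat a_b$ be the lexicographically first minimizer of $|\hat\Psi_b(a)-x|$ over $\cG$.

\emph{Averaging in time.} If $\alpha=\infty$, let $\omega_b=1/B$. Otherwise take the $\min\{B,\lceil\alpha\rceil\lceil\tau/\delta\rceil\}$ midpoints closest to $t$. Their number is at least $\lceil\alpha\rceil$ and is of order $\tau/\delta$. Let $(\omega_b)$ be the vector of least norm, supported on these blocks, such that $\sum_b\omega_bP(r_b)=P(t)$ for all polynomials of degree less than $\alpha$. The estimator is
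\begin{equation}\label{eq:est}
\hat v_t(x)=\sum_{b=1}^B\omega_b\sum_{i=1}^N\Omega_{b,i}(\hat a_b)\,U_{b,i}.
\end{equation}

\subsection{Assumptions}\label{sec:ass}

Fix $L>0$ and $0<\lambda_1<1<\lambda_2$. The class $\cP=\cP(\alpha,\beta,L,\lambda_1,\lambda_2)$ consists of the pairs $(v,\mu_0)$ with the following two properties.

\paragraph{Assumption 1.} The field satisfies
\[
\sup_t\|v_t\|_{C^\beta(\R^d)}\le L,\qquad\sup_x\|v_\cdot(x)\|_{C^\alpha([0,1])}\le L,\qquad\|v\|_{C^\gamma([0,1]\times\R^d)}\le L .
\]
For $\alpha=\infty$, the second condition is replaced by the requirement that $v$ does not depend on $t$.

\paragraph{Assumption 2.} The initial density satisfies $\lambda_1\le\mu_0\le\lambda_2$.

\medskip
For $\alpha=\beta=1$, Assumption~1 says that $v$ is bounded and Lipschitz. Both assumptions then follow from the hypotheses of the main theorem of \citet{MO}.

\section{Estimation of the vector field}\label{sec:main}

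\begin{teo}[Minimax MSE]\label{thm:main}
Let $d\ge1$, $\alpha\in(0,\infty]$ and $\beta\in[1,\infty)$. There are $c,C>0$, depending only on $d,\alpha,\beta,L,\lambda_1,\lambda_2$, such that for all $N,M\ge1$, $\sigma\ge0$ and $(t,x)\in[0,1]\times\Pi^d$,
\[
c\,(1\wedge\theta_*)^{2\beta}\le\cR(t,x)\le\sup_{(v,\mu_0)\in\cP}\E|\hat v_t(x)-v_t(x)|^2\le C\,(1\wedge\theta_*)^{2\beta}.
\]
Here $\hat v$ is the estimator of Section~\ref{sec:con} and $\theta_*$ is given by \eqref{eq:thetastar}. Equivalently, \eqref{eq:rate} holds and $\hat v$ attains it.
\end{teo}

Since the upper bound is uniform in $(t,x)$, it also bounds the integrated mean squared error.

\begin{proof}[Proof of the upper bound]
If $\theta>\theta_0$, the squared error is at most $L^2$, which suffices. So let $\theta\le\theta_0$. We must show that $\|\hat v_t(x)-v_t(x)\|_2\le C\eps$.

\emph{Step 1: the cost of deconvolution.} Put $\Delta=e^{\varsigma^2/\theta^2}(N\theta^d)^{-1/2}$. We claim that
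\begin{equation}\label{eq:Delta}
\Delta\le C\qquad\text{and}\qquad\frac{s}{\delta\sqrt\tau}\,\Delta\le C\eps .
\end{equation}
Let $y=s/\theta$. Since $\varsigma^2\le2s^2/T_0$, by \eqref{eq:scales} it is enough to bound
\[
e^{4y^2/T_0}\max\Big\{\frac1{N\theta^d},\ \frac{s^2}{N\theta^q}\Big\}.
\]
Both entries of the maximum are at most one because $\theta\ge\theta_*$. This settles the case $y\le1$.

If $y>1$, then $\theta^{q-d}\le\theta^2\le s^2$. The maximum is therefore $s^2/(N\theta^q)=y^q/H$, and in particular $H\ge1$. The last entry of \eqref{eq:thetastar} gives $C_1^2y^2\le\log(e+H)\le\log(4H)$. The displayed expression is thus at most $4y^qe^{(4/T_0-C_1^2)y^2}\le4y^qe^{-y^2}\le C$.

\emph{Step 2: the signal.} Let $\Phi_{r,r'}$ be the flow of $v$ from time $r$ to time $r'$, and set
\[
\Lambda_b=\frac1m\sum_{j\in J_b}\Phi_{r_b,t_j},\qquad\Psi_b=\Lambda_b^{-1},\qquad u_b=v_{r_b}\circ\Psi_b,\qquad A_{b,i}=\Lambda_b(X^i_{r_b}).
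\]
By Lemma~\ref{lem:reg}, $\Psi_b$ is well defined and bi-Lipschitz, and the periodic functions $\Psi_b-\id$ and $u_b$ are bounded in $C^\beta$. For each $b$, the true labels $A_{b,i}$ are i.i.d., with a density on $\Pi^d$ between $\lambda$ and $C$.

Let $D^\circ_{b,i}$ and $U^\circ_{b,i}$ be defined like $D_{b,i}$ and $U_{b,i}$, with $X^i_{t_j}$ in place of $Z_{j,i}$. They are periodic functions of $A_{b,i}$. By Lemma~\ref{lem:reg}(a), on the block $I_b$ each trajectory is within $C\delta^{\gamma+1}$ of its Taylor polynomial of degree $\lceil\gamma\rceil$ at $r_b$. Lemma~\ref{lem:weights} gives $\sum_j|w^k_{b,j}|\le C\delta^{-k}$. As $\delta^\gamma=\eps$, we obtain
\begin{equation}\label{eq:bias}
|D^\circ_{b,i}-(\Psi_b-\id)(A_{b,i})|+|U^\circ_{b,i}-u_b(A_{b,i})|\le C\eps .
\end{equation}

\emph{Step 3: the noise.} The errors $W_{b,i}-A_{b,i}$, $D_{b,i}-D^\circ_{b,i}$ and $U_{b,i}-U^\circ_{b,i}$ are linear combinations of the $\xi_{j,i}$ with deterministic scalar coefficients. They are thus jointly Gaussian and independent of the initial positions. By Lemma~\ref{lem:weights}, their variances per coordinate are, respectively, equal to $\varsigma^2$, at most $Cs^2/\delta$, and at most $Cs^2/\delta^3$. We use two orthogonality relations.

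First, the coefficients of $D_{b,i}$ are supported on $J_b$ and sum to zero, while those of $W_{b,i}$ are constant on $J_b$. So $D_{b,i}-D_{b,i}^\circ$ is independent of $W_{b,i}-A_{b,i}$.

Second, the coefficients of $U_{b,i}$ are supported on $I_b$ and are antisymmetric about its midpoint. The coefficients of every $W_{b',i}$ and $D_{b',i}$, restricted to $I_b$, are symmetric about that midpoint. Hence the vectors $U_{b,i}-U^\circ_{b,i}$, for all $b$ and $i$, are independent of each other and of the $\sigma$-field $\mathcal A$ generated by all the $X_0^i$, $W_{b,i}$ and $D_{b,i}$.

\emph{Step 4: regression and inversion.} Define
\[
\cE_b(a)=|\hat\Psi_b(a)-\Psi_b(a)|+\Big|\sum_i\Omega_{b,i}(a)U^\circ_{b,i}-u_b(a)\Big|+\frac{s}{\delta\sqrt\tau}\Big(\sum_i\Omega_{b,i}(a)^2\Big)^{1/2}.
\]
By \eqref{eq:Delta}, \eqref{eq:bias} and the first orthogonality relation, Lemma~\ref{lem:regr} applies to the responses $D_{b,i}$ and to the responses $U^\circ_{b,i}$. In both cases the noise levels $\varsigma$ and $\nu$ of that lemma are at most $Cs/\sqrt\delta\le Cs/(\delta\sqrt\tau)$. Using \eqref{eq:Delta} again, we get $\|\cE_b(a)\|_p\le C_p\eps$ for all $a$ and all $p\ge2$.

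Let $a_b=\Lambda_b(x)$. Then $|a_b-x|\le L$, so $\cG$ contains a point within $\sqrt d\,\eps$ of $a_b$. Lemma~\ref{lem:inv} below yields
\begin{equation}\label{eq:inv}
\big\|\,|\hat a_b-a_b|+\cE_b(\hat a_b)\big\|_2\le C\eps .
\end{equation}

\emph{Step 5: averaging over blocks.} We have
\[
\sum_b\omega_b^2\le C\delta/\tau,\qquad\sum_b|\omega_b|\le C,\qquad\Big|\sum_b\omega_bv_{r_b}(x)-v_t(x)\Big|\le C\eps .
\]
For $\alpha=\infty$ this is immediate. Otherwise it follows from Lemma~\ref{lem:weights} and Taylor's formula, since the midpoints used lie within $C\tau$ of $t$ and $\tau^\alpha=\eps$. Because $u_b(a_b)=v_{r_b}(x)$,
\[
\hat v_t(x)-\sum_b\omega_bv_{r_b}(x)=\sum_b\omega_b\Big[\sum_i\Omega_{b,i}(\hat a_b)U^\circ_{b,i}-u_b(a_b)\Big]+\sum_{b,i}\omega_b\Omega_{b,i}(\hat a_b)(U_{b,i}-U^\circ_{b,i}).
\]
Each bracket has norm at most $\cE_b(\hat a_b)+C|\hat a_b-a_b|$. By \eqref{eq:inv}, the first sum has $L^2$ norm at most $C\eps$. In the second sum the coefficients are $\mathcal A$-measurable. By Step~3, its second moment is at most
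\[
\frac{Cs^2}{\delta^3}\sum_b\omega_b^2\,\E\sum_i\Omega_{b,i}(\hat a_b)^2\le\frac{C\tau}{\delta}\sum_b\omega_b^2\,\E\,\cE_b(\hat a_b)^2\le C\eps^2 .\qedhere
\]
\end{proof}

A uniform bound on $\hat\Psi_b-\Psi_b$ would lose a factor that grows with the size of the grid. The following lemma avoids this loss by allowing larger errors at labels far from the target.

\begin{lema}\label{lem:inv}
Let $\Psi$ be a bi-Lipschitz map of $\R^d$ with $\Psi(a_*)=x$. Let $\cG\subset\eps\Z^d$ be finite and contain a point $a'$ with $|a'-a_*|\le\sqrt d\,\eps$. Suppose that random functions $\hat\Psi$ and $\cE$ satisfy $|\hat\Psi(a)-\Psi(a)|\le\cE(a)$ and $\|\cE(a)\|_{2d+4}\le L'\eps$ for all $a\in\cG$. Then any measurable minimizer $\hat a$ of $|\hat\Psi-x|$ over $\cG$ satisfies
\[
\big\|\,|\hat a-a_*|+\cE(\hat a)\big\|_2\le C\eps ,
\]
where $C$ depends only on $d$, $L'$ and the bi-Lipschitz constant.
\end{lema}

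\begin{proof}
Put $g(a)=(1+|a-a_*|/\eps)^{1/2}$ and $S=1+\max_{a\in\cG}\cE(a)/(\eps g(a))$. Then
\[
\E(S-1)^{2d+4}\le C\sum_{a\in\eps\Z^d}(1+|a-a_*|/\eps)^{-d-2}\le C .
\]
By the minimality of $\hat a$,
\[
c|\hat a-a_*|\le|\Psi(\hat a)-x|\le\cE(\hat a)+|\hat\Psi(a')-x|\le\cE(\hat a)+\cE(a')+C\eps\le C\eps S\,g(\hat a).
\]
Thus $g(\hat a)^2\le CSg(\hat a)$, that is, $g(\hat a)\le CS$. It follows that $|\hat a-a_*|+\cE(\hat a)\le C\eps S^2$, and $\E S^4\le C$.
\end{proof}

\section{Lower bounds}\label{sec:low}

We now prove the lower bound in Theorem~\ref{thm:main}, treating each entry of \eqref{eq:thetastar} in turn. By translation invariance we may take $x=0$, and we write $\cR=\cR(t,0)$.

We use Le Cam's two-point bound \citep[Chapter~2]{Tsy}. If two elements of $\cP$, with fields $v$ and $v'$, give laws of the data at total variation distance at most $1/2$, then
\begin{equation}\label{eq:lecam}
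\cR\ge|v_t(0)-v'_t(0)|^2/8 .
\end{equation}
Let $P$ and $P'$ be the corresponding laws of one record. By Pinsker's inequality, \eqref{eq:lecam} holds if $N\,\KL(P,P')\le1/2$. Recall also that $\KL\le\chi^2$.

Hölder norms are bounded by the usual interpolation. If $\theta\le1$ and the derivatives of a smooth function of each order $k\le\lceil\beta\rceil$ are bounded by $\theta^{-k}$, then its $C^\beta$ norm is at most $C\theta^{-\beta}$. Below, $c_*>0$ is a sufficiently small constant, and $\phi$ is a fixed smooth function supported in $(-1/2,1/2)$ with $\phi(0)=1$.

\subsection{A family of flows}

Let $c_0=0$ if $\alpha\le\beta$, and $c_0=1/\lceil2/L\rceil$ if $\alpha>\beta$. We perturb the constant field $c_0e_1$. In this section $\theta$ is a free parameter, and $\eps,\tau,\delta$ are given by \eqref{eq:scales}.

\begin{lema}\label{lem:family}
Let $f:[0,1]\to\R$ and $g:\Pi^d\to\R$ be smooth, with $|f^{(k)}|\le C_k\tau^{-k}$ and $|\partial^lg|\le C_l\theta^{-|l|}$ for all $k,l$. If $\alpha=\infty$, assume that $f\equiv1$. Put
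\[
\eta(r,y)=c_*\eps\delta f(r)g(y),\qquad\Gamma_r(y)=y+\eta(r,y)e_1 .
\]
For $c_*$ small enough, independently of $\theta$, each $\Gamma_r$ is a diffeomorphism, and the formulas
\[
v_r(\Gamma_r(y))=\big(c_0+\partial_r\eta+c_0\partial_{y_1}\eta\big)(r,y)\,e_1,\qquad\mu_0=(\Gamma_0)_\#\mathrm{Leb}
\]
define an element of $\cP$. Its trajectories are $r\mapsto\Gamma_r(A+c_0re_1)$, where $A$ is uniform on $\Pi^d$.
\end{lema}

\begin{proof}
Use the variables $(r/\tau,y/\theta)$. In these variables, the map $(r,y)\mapsto(r,\Gamma_r(y))$ differs from the identity by $\theta^{-1}\eta e_1$. The derivatives of this difference of any fixed order are $O(c_*)$, since $\eps\delta\le\theta$. For small $c_*$ the map is therefore invertible, and the derivatives of its inverse of any fixed positive order are bounded. In the same variables, $\partial_r\eta+c_0\partial_{y_1}\eta$ and its derivatives are $O(c_*\eps)$, because $\delta=\tau\wedge\theta$. By the chain rule,
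\[
|\partial_r^k\partial_y^l(v-c_0e_1)|\le C_{k,l}\,c_*\eps\,\tau^{-k}\theta^{-|l|}.
\]
Now $\eps=\theta^\beta=\delta^\gamma$, and $\eps=\tau^\alpha$ if $\alpha<\infty$. So the norms of $v-c_0e_1$ in Assumption~1 are $O(c_*)$, while $c_0\le L/2$. If $\alpha=\infty$, the field does not depend on time. The Jacobian of $\Gamma_0$ is $1+O(c_*)$, which gives Assumption~2. The formula for the trajectories follows by differentiation.
\end{proof}

\subsection{The time step and the number of particles}\label{sec:hN}

If $\alpha\le\beta$, compare the fields $0$ and $v_r=c_*h^\alpha\cos(2\pi(r-t)/h)\,e_1$, both with uniform $\mu_0$. Their flows agree at all grid times, so $\cR\ge ch^{2\alpha}$.

If $\alpha>\beta$, we use the construction of \citet[Theorem~3.6]{SS}. Apply Lemma~\ref{lem:family} with $\theta=c_0h$, $f\equiv1$ and $g(y)=\sin(2\pi y_1/\theta)$, noting that $1/\theta$ is an integer. The map $\Gamma$ commutes with translation by $c_0he_1$. Hence, with the same $\mu_0$, the fields $v$ and $c_0e_1$ give the same positions at all grid times. They differ by $2\pi c_0c_*\eps$ at the origin. In both cases we have shown that
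\begin{equation}\label{eq:lowh}
\cR\ge ch^{2\gamma}.
\end{equation}

Next let $\theta=(2N)^{-1/d}$. Compare the zero field with the periodic extension of $c_*\theta^\beta\prod_k\phi(y_k/\theta)\,e_1$, both with uniform $\mu_0$. With probability at least $1-N\theta^d=1/2$, no particle starts in the support of this bump, and then the data coincide. Thus $\cR\ge cN^{-2\beta/d}$.

\subsection{The noise in the velocities}\label{sec:noise}

From now on $\sigma>0$. Let $K\ge1$ be an integer, and put
\[
\theta=1/K,\qquad F(y)=(2K+1)^{-d}\sum_{k\in\{-K,\dots,K\}^d}e^{2\pi\ii k\cdot y}.
\]
In Lemma~\ref{lem:family} choose
\[
\begin{array}{lll}
f(r)=\frac{r-t}{\tau}\,\phi\big(\frac{r-t}\tau\big),&\quad g(y)=\cos(4\pi Ky_1)F(y),&\quad\text{if }\alpha\le\beta,\\[3pt]
f(r)=\phi\big(\frac{r-t}\tau\big),&\quad g(y)=\sin(4\pi Ky_1)F(y),&\quad\text{if }\beta<\alpha<\infty,\\[3pt]
f(r)=1,&\quad g(y)=\sin(4\pi Ky_1)F(y),&\quad\text{if }\alpha=\infty .
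\end{array}
\]
The frequencies of $g$ satisfy $K\le|k|\le3\sqrt d\,K$, and the absolute values of its Fourier coefficients sum to at most one. This gives the required bounds on its derivatives. Also $\int g^2\le\int F^2\le\theta^d$. In each case $\eta(t,0)=0$, and $|v_t(0)-c_0e_1|$ equals $c_*\eps$ if $\alpha\le\beta$ and $4\pi c_0c_*\eps$ otherwise.

We want to prove $\cR\ge c\eps^2$ for suitable $K$. If $\tau<h$, then $\alpha<\infty$ and $\eps=\tau^\alpha<h^\gamma$, so this already follows from \eqref{eq:lowh}. Whenever we use the present construction, we may therefore assume that $\tau\ge h$.

Let $P_1$ be the law of a record under the perturbed pair. Let $P_0$ be its law under the field $c_0e_1$ with uniform initial density. Define $\psi:\Pi^d\to(\R^d)^{M+1}$ by
\[
\psi_j(y)=\sigma^{-1}\eta(t_j,y+c_0t_je_1)\,e_1 .
\]
After the known drift $c_0t_je_1$ is subtracted, the records are
\begin{equation}\label{eq:P01}
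(A+\sigma\xi_j)_j\quad\text{under }P_0,\qquad\big(A+\sigma(\xi_j+\psi_j(A))\big)_j\quad\text{under }P_1,
\end{equation}
with $A$ uniform on $\Pi^d$. Since $\sum_jf(t_j)^2\le C\tau/h$, \eqref{eq:scales} gives
\begin{equation}\label{eq:psi}
\int|\psi|^2\le Cc_*^2\,\frac{\theta^q}{s^2},\qquad\sup|\psi|^2\le Cc_*^2\,\frac{\theta^{q-d}}{s^2}.
\end{equation}
Revealing $A$ can only increase the divergence, so $\KL(P_1,P_0)\le\frac12\int|\psi|^2$. With $K=\lceil(N/s^2)^{1/q}\rceil$ we get $N\,\KL(P_1,P_0)\le Cc_*^2\le1/2$. Therefore
\[
\cR\ge c\,\big(1\wedge(s^2/N)^{1/q}\big)^{2\beta}.
\]

\subsection{The noise in the positions}

It remains to prove that
\begin{equation}\label{eq:lowlog}
\cR\ge c\,\Big(1\wedge\frac{s}{\sqrt{\log(e+H)}}\Big)^{2\beta}.
\end{equation}

\emph{Case $Ns^q\le1$.} Use the construction of Section~\ref{sec:noise} with $K=\lceil\sqrt{\log(e+H)}/s\rceil$. Then $\theta\le s\le1$ and $\theta\asymp s/\sqrt{\log(e+H)}$. Since $q-d\ge4$, \eqref{eq:psi} yields
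\[
N\int|\psi|^2\le Cc_*^2H,\qquad\sup|\psi|^2\le Cc_*^2s^2\le1 .
\]
This time we do not reveal $A$. All frequencies of $\psi$ have norm at least $K$, so Lemma~\ref{lem:chi} gives
\[
N\chi^2(P_1,P_0)\le Cc_*^2H\Big(\frac1{e+H}+s^2\Big)\le Cc_*^2(1+Ns^q)\le\frac12 .
\]
This proves \eqref{eq:lowlog}.

\emph{Case $Ns^q>1$.} Now $H>N^{2/q}$, so $\log(e+H)\ge\frac2q\log(e+N)$. It suffices to prove \eqref{eq:lowlog} with $N$ in place of $H$. Let $K=\lceil\sqrt{\log(e+N)}/s\rceil$ and compare
\[
v^\pm(y)=\pm c_*K^{-\beta}\cos(2\pi Ky_1)\,e_d ,
\]
both with uniform $\mu_0$. Let $P^\pm$ be the laws of a record.

Write $\bar Z$ and $\bar\xi$ for the averages of $Z_j$ and $\xi_j$ over $0\le j\le M$. A record is equivalent to a pair $(W,O)$. Here $W$ is the first coordinate of $\bar Z$ modulo one, and $O$ consists of the other coordinates of $\bar Z$ modulo one and the differences $Z_j-\bar Z$.

Represent the initial position as $A+Ve_1$, where $A$ is uniform on $\Pi^d$ and $V$ is an independent uniform element of $\{0,1/K,\dots,(K-1)/K\}$. Under $v^+$, adding $Ve_1$ translates the whole trajectory. Condition on $A$, on the $\xi_j-\bar\xi$, and on the last $d-1$ coordinates of $\bar\xi$. Then $O$ is fixed. Modulo one, $W$ is the sum of a constant, $V$, and an independent centred Gaussian variable of variance $\sigma^2/(M+1)\ge s^2/2$. The Fourier series of its conditional density contains only multiples of $K$, so this density differs from $1$ by at most $2\sum_{k\ge1}e^{-\pi^2s^2K^2k^2}$.

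Hence $P^+$ is within total variation distance $\sum_{k\ge1}(e+N)^{-\pi^2k^2}$ of the product of the uniform law and the law of $O$. This product is invariant under translation of the record by $e_1/(2K)$, and that translation maps $P^+$ to $P^-$. Consequently
\[
\mathrm{TV}(P^+,P^-)\le2\sum_{k\ge1}(e+N)^{-\pi^2k^2}\le\frac1{2N}.
\]
By \eqref{eq:lecam}, $\cR\ge cK^{-2\beta}$. This proves \eqref{eq:lowlog} and completes the proof of Theorem~\ref{thm:main}.\qed

\medskip
The comparison of $v^+$ and $v^-$ is valid for all $N$ and $s>0$. For $d\ge2$ these fields are divergence-free, and $\mu_0$ is uniform. The obstruction of order $h/\log(e+N)$ for Lipschitz fields at fixed $\sigma>0$ therefore persists, when $d\ge2$, under the additional hypotheses of the main theorem of \citet{MO}.

\section{Estimation with exact positions at one time}\label{sec:exact}

\subsection{Known initial positions}

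\begin{teo}[MSE with known initial positions]\label{thm:known}
Suppose that we observe $(X^i_0,Z_{0,i},\dots,Z_{M,i})$ up to a common integer translation, for each $i$. Then the minimax risk over $\cP$ at any $(t,x)$ is at most a constant times
\[
1\wedge\big[h^{2\gamma}+N^{-2\beta/d}+(s^2/N)^{2\beta/q}\big].
\]
For $t\ge1/2$ it is also at least a positive constant times this quantity.
\end{teo}

\begin{proof}
For the upper bound, delete the last entry of \eqref{eq:thetastar}, and take $W_{b,i}=X_0^i$ and $\varsigma=0$ in Section~\ref{sec:est}. Now $\Delta=(N\theta^d)^{-1/2}$, so \eqref{eq:Delta} is immediate. Steps 2--5 of Section~\ref{sec:main} apply with $\Lambda_b=\Phi_{r_b,0}$, a case covered by Lemma~\ref{lem:reg}. The first orthogonality relation is trivial because the labels carry no noise.

For the lower bound, the arguments of Section~\ref{sec:hN} are unchanged, since they use the same initial positions under both hypotheses. In Section~\ref{sec:noise}, give the constant field the initial density $(\Gamma_0)_\#\mathrm{Leb}$ as well. Given $X_0=\Gamma_0(A)$, the two means of $Z_j$ differ by $\sigma(\psi_j(A)-\psi_0(A))$. The divergence for one particle is therefore
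\[
\frac12\sum_j\int|\psi_j-\psi_0|^2\le2\int|\psi|^2 .
\]
Indeed, if $\alpha<\infty$ and $t\ge1/2$, then $\psi_0=0$. If $\alpha=\infty$, then all the $\psi_j$ have the same $L^2$ norm. We conclude from \eqref{eq:psi} as before.
\end{proof}

\subsection{Noisy difference quotients}

\begin{teo}[MSE with noisy difference quotients]\label{thm:quot}
Let $\alpha=\beta=1$ and let $t$ be a grid time. Suppose that we observe the points $X^i_t\in\Pi^d$ and, for all $i$ and $0\le j<M$, either
\begin{enumerate}
\item[(i)] the vectors $Y_{j,i}+\sigma\xi_{j,i}$, in which case we put $q'=d+3$; or
\item[(ii)] the vectors \eqref{eq:quot}, in which case we put $q'=d+5$.
\end{enumerate}
Then the minimax risk over $\cP$ at $(t,x)$ is of order $1\wedge[h^2+N^{-2/d}+(s^2/N)^{2/q'}]$.
\end{teo}

\begin{proof}
Let $\theta=2\max\{h,N^{-1/d},(s^2/N)^{1/q'}\}$. If $\theta>1$, use the estimator $0$. Otherwise take $n=\lceil\theta/h\rceil\ge2$ consecutive grid times including $t$. Let $w_j$ be the weights of Lemma~\ref{lem:weights} that reproduce the derivative of affine functions, extended by zero. They sum to zero, so
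\[
\sum_jw_jX^i_{t_j}=\sum_lw'_lY_{l,i},\qquad w'_l=h\sum_{j>l}w_j .
\]
This vector is a periodic function of $X^i_t$, within $C\theta$ of $v_t(X^i_t)$. Let $R_i$ be the same combination of the noisy quotients.

At most $n$ of the $w'_l$ are nonzero, and $|w'_l|\le Ch/\theta$. In case (i), the noise in $R_i$ thus has variance at most $Cs^2/\theta$ per coordinate. In case (ii), the variance is $\sigma^2\sum_jw_j^2\le Cs^2/\theta^3$. Lemma~\ref{lem:regr}, with $W_i=A_i=X^i_t$ and $\varsigma=0$, gives
\[
\E\Big|\sum_i\Omega_i(x)R_i-v_t(x)\Big|^2\le C\Big(\theta^2+\frac{s^2}{N\theta^{q'-2}}\Big)\le C\theta^2 .
\]

For the lower bound, Section~\ref{sec:hN} again gives the first two terms. In Section~\ref{sec:noise} we now have $c_0=0$, $\eps=\tau=\delta=\theta$ and $\eta(t,\cdot)=0$, and we may assume $\theta\ge h$. So $X_t=A$ under both hypotheses. In case (ii), the bound proved there applies, because it allowed $A$ to be revealed. In case (i), the perturbed quotients are bounded by $Cc_*\theta|g(A)|$, and at most $C\theta/h$ of them are nonzero. The divergence for one particle is then at most $Cc_*^2\theta^{d+3}/s^2$. Taking $K=\lceil(N/s^2)^{1/q'}\rceil$ finishes the proof.
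\end{proof}

\section{Regularity estimates for the flow}\label{sec:reg}

\begin{lema}\label{lem:reg}
There are $T_0\in(0,1/2]$ and $\lambda,C>0$ such that the following holds for every $(v,\mu_0)\in\cP$.
\begin{enumerate}
\item[(a)] Every trajectory satisfies $\|\dot X\|_{C^\gamma([0,1])}\le C$.
\item[(b)] Let $r\in[0,1]$. Let $\Lambda$ be either an average of finitely many maps $\Phi_{r,t}$ with $|t-r|\le T_0$, or the map $\Phi_{r,0}$. Then $\Lambda$ is a bijection of $\R^d$ that commutes with integer translations. With $\Psi=\Lambda^{-1}$,
\[
\|\Lambda-\id\|_{C^\beta}+\|\Psi-\id\|_{C^\beta}+\|v_r\circ\Psi\|_{C^\beta}\le C .
\]
The law of $\Lambda(X_r)$ on $\Pi^d$ has a density with values in $[\lambda,C]$.
\end{enumerate}
\end{lema}

\begin{proof}
(a) The curve $t\mapsto(t,X_t)$ is Lipschitz, so $\dot X_t=v_t(X_t)$ is bounded in $C^{\gamma\wedge1}$. If $\dot X$ is bounded in $C^k$ for an integer $1\le k<\gamma$, then the chain rule bounds it in $C^{\gamma\wedge(k+1)}$. The claim follows by induction.

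(b) Since $\beta\ge1$,
\begin{equation}\label{eq:comp}
\|f\circ(\id+g)\|_{C^\beta}\le C_{L'}\|f\|_{C^\beta}\qquad\text{whenever }\|g\|_{C^\beta}\le L'.
\end{equation}
Indeed, each derivative of order less than $\beta$ is a sum of products of one factor $(\partial^kf)\circ(\id+g)$ and derivatives of $\id+g$. All these factors are bounded and Hölder with the required exponent, because $\id+g$ is Lipschitz. Let $C_\circ\ge1$ be the constant in \eqref{eq:comp} for $L'=1$. Choose $T_0\le1/2$ so that
\[
C_\circ LT_0\le\min\{1/C_\circ,\ 1/(2\sqrt d)\}.
\]

Balls of $C^\beta$ are convex, and they are closed under uniform limits by the Arzelà--Ascoli theorem. For $|t-r|\le T_0$, the Picard map $g_t\mapsto\int_r^tv_u\circ(\id+g_u)\,du$ therefore sends continuous families in the unit ball to families in the ball of radius $C_\circ LT_0$. Its iterates, started at zero, converge uniformly to $\Phi_{r,t}-\id$. Hence $\|\Phi_{r,t}-\id\|_{C^\beta}\le C_\circ LT_0$.

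If $\Lambda$ is an average of such maps, then $g=\Lambda-\id$ obeys the same bound. In particular $g$ is $\frac12$-Lipschitz, so $\Lambda$ is injective. The map $f\mapsto-g\circ(\id+f)$ preserves the unit ball of periodic $C^\beta$ functions and is a contraction in the sup norm. Its fixed point $f$ satisfies $\Lambda\circ(\id+f)=\id$. Thus $\Lambda$ is bijective and $\|\Psi-\id\|_{C^\beta}\le1$.

The maps $\Phi_{r,0}$ and $\Phi_{0,r}$ are compositions of at most $\lceil1/T_0\rceil$ short-time flows, so \eqref{eq:comp} controls them too. In both cases, \eqref{eq:comp} bounds $v_r\circ\Psi$. Finally, $\Lambda\circ\Phi_{0,r}$ is a bi-Lipschitz homeomorphism of $\Pi^d$ with bounded constants. It changes Lebesgue measure by a factor bounded above and below, and the density bounds follow from Assumption~2.
\end{proof}

\section{Technical lemmas}\label{sec:tec}

We begin with a standard fact about polynomial smoothing on a grid.

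\begin{lema}\label{lem:weights}
Let $\ell\ge0$, $k\in\{0,1\}$ and $n\ge\ell+1$. Let $y_1,\dots,y_n$ be equally spaced with spacing $D$, and suppose $|y-y_j|\le3nD$ for all $j$. Let $w$ be the vector of least norm such that $\sum_jw_jP(y_j)=P^{(k)}(y)$ for all polynomials of degree at most $\ell$. Then
\[
\sum_jw_j^2\le C_\ell\,n^{-1}(nD)^{-2k},\qquad\sum_j|w_j|\le C_\ell\,(nD)^{-k}.
\]
If $y$ is the midpoint of the nodes, then $w$ is symmetric for $k=0$ and antisymmetric for $k=1$.
\end{lema}

\begin{proof}
Rescale so that $y_j=j/n$; then $|y|\le4$. On polynomials of degree at most $\ell$, the quadratic forms $n^{-1}\sum_jP(j/n)^2$ are positive definite for $n\ge\ell+1$ and converge to $\int_0^1P^2$. They are thus uniformly positive definite, and $|P^{(k)}(y)|^2\le C_\ell n^{-1}\sum_jP(y_j)^2$. The Riesz representation theorem gives the first bound, and Cauchy--Schwarz gives the second. If $y$ is the midpoint, then $((-1)^kw_{n+1-j})_j$ satisfies the same constraints and has the same norm, so it equals $w$.
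\end{proof}

The next lemma gives the finite-sample bounds that we need for the weights of Section~\ref{sec:dec}. The identity \eqref{eq:unb} is the device of \citet{DFC}.

\begin{lema}\label{lem:regr}
Let $A_1,\dots,A_N$ be i.i.d.\ on $\Pi^d$ with a density $\mu$ such that $\lambda\le\mu\le L'$. Let
\[
W_i=A_i+\varsigma\zeta_i,\qquad R_i=\tilde f(A_i)+\nu\zeta'_i,
\]
where the $\zeta_i$ and $\zeta_i'$ are standard Gaussian vectors, independent of each other and of the $A_i$. Let $\theta\in(0,1]$. Suppose that $f,\tilde f:\Pi^d\to\R^d$ are measurable and
\[
\|f\|_{C^\beta}\le L',\qquad\sup|\tilde f-f|\le L'\theta^\beta,\qquad\Delta:=e^{\varsigma^2/\theta^2}(N\theta^d)^{-1/2}\le L'.
\]
Then, for all $a\in\R^d$ and $p\ge2$, with constants that also depend on $L'$,
\[
\Big\|\sum_i\Omega_i(a)R_i-f(a)\Big\|_p\le C_p\big(\theta^\beta+(\varsigma+\nu)\Delta\big),\qquad\Big\|\Big(\sum_i\Omega_i(a)^2\Big)^{1/2}\Big\|_p\le C_p\Delta .
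\]
\end{lema}

\begin{proof}
Fix $\vartheta\in[\theta,1]$, and put $\rho=\varsigma/\vartheta$ and $\Delta_\vartheta=e^{\rho^2}(N\vartheta^d)^{-1/2}$. Then $\Delta_\vartheta\le(\theta/\vartheta)^{d/2}\Delta$ and $N\vartheta^d\ge c$.

\emph{Step 1: the kernels.} Fourier inversion gives $\E\kappa_{k,\rho}(u+\rho\zeta_i)=\kappa_k(u)$. So for every bounded measurable periodic $g$,
\begin{equation}\label{eq:unb}
\E[Q_k(W_i-a)g(A_i)]=\int_{\R^d}u^k\kappa(u)\,(g\mu)(a+\vartheta u)\,du .
\end{equation}
On the unit ball, $e^{\rho^2|\omega|^2/2}-1$ and its derivatives of order at most $n$ are bounded by $C_n(\rho\wedge1)e^{\rho^2}$. Integration by parts in the inversion formula gives, for every $n$,
\begin{equation}\label{eq:ker}
|\kappa_{k,\rho}(u)-\kappa_k(u)|\le C_{k,n}(\rho\wedge1)e^{\rho^2}(1+|u|)^{-n}.
\end{equation}
In particular $|Q_k|\le C_ke^{\rho^2}G$, where
\[
G(y)=\vartheta^{-d}\sum_{z\in\Z^d}(1+|y+z|/\vartheta)^{-d-1},\qquad G\le C\vartheta^{-d},\qquad\int_{\Pi^d}G\le C .
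\]

Given $\zeta_i$ and $\zeta_i'$, the point $W_i$ has a density at most $L'$. Hence $\E[G(W_i-a)^p\mid\zeta_i,\zeta_i']\le C_p\vartheta^{-d(p-1)}$ for $p\ge1$. For i.i.d.\ $\Xi_i$ with average $\bar\Xi$ and $p\ge2$, the inequality of \citet{Ros} states that
\[
\|\bar\Xi-\E\bar\Xi\|_p\le C_p\big(N^{-1/2}\|\Xi_1\|_2+N^{-1+1/p}\|\Xi_1\|_p\big).
\]
As $N\vartheta^d\ge c$, we obtain the implication
\begin{equation}\label{eq:ros}
|\Xi_i|\le G(W_i-a)(1+|\zeta_i|+|\zeta'_i|)\quad\Longrightarrow\quad\|\bar\Xi-\E\bar\Xi\|_p\le C_p(N\vartheta^d)^{-1/2}.
\end{equation}

\emph{Step 2: admissibility.} Since $\kappa\ge0$ and $\mu\ge\lambda$, \eqref{eq:unb} shows that the eigenvalues of $\E\hat S$ are at least $\lambda c_\kappa$. Apply \eqref{eq:ros} to the entries of $\hat S$ and use Markov's inequality. For every $p'\ge2$,
\begin{equation}\label{eq:adm}
\PP(\vartheta\text{ is not admissible at }a)\le C_{p'}\Delta_\vartheta^{p'}\le C_{p'}(\theta/\vartheta)^{dp'/2}.
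\end{equation}

\emph{Step 3: a fixed bandwidth.} Let $P(u)=\sum_{|l|<\beta}f_lu^l$ be the Taylor polynomial of $u\mapsto f(a+\vartheta u)$ at zero. Then $f_0=f(a)$, $|f_l|\le C\vartheta$ for $l\neq0$, and $|f(a+\vartheta u)-P(u)|\le C\vartheta^\beta|u|^\beta$ on $\R^d$. Put
\[
\Xi_{k,i}=Q_k(W_i-a)R_i-\sum_{|l|<\beta}Q_{k+l}(W_i-a)f_l .
\]
On the event that $\vartheta$ is selected,
\begin{equation}\label{eq:err}
\Big|\sum_i\Omega_i(a)R_i-f(a)\Big|=\Big|\sum_{|k|<\beta}(\hat S^{-1})_{0k}\bar\Xi_k\Big|\le C\sum_{|k|<\beta}|\bar\Xi_k| .
\end{equation}
By \eqref{eq:unb},
\[
|\E\bar\Xi_k|=\Big|\int\kappa_k(u)\big(\tilde f(a+\vartheta u)-P(u)\big)\mu(a+\vartheta u)\,du\Big|\le C\vartheta^\beta .
\]

To bound the fluctuation, note that $f$ is Lipschitz, so $|R_i-f(W_i)|\le C(\theta^\beta+\varsigma|\zeta_i|+\nu|\zeta'_i|)$. For $z\in\Z^d$ and $u=(W_i-a+z)/\vartheta$ we have $f(W_i)=f(a+\vartheta u)$. Therefore
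\begin{multline*}
\kappa_{k,\rho}(u)f(W_i)-\sum_l\kappa_{k+l,\rho}(u)f_l\\
=\kappa_{k,\rho}(u)\big(f(a+\vartheta u)-P(u)\big)+\sum_{l\ne0}\big(u^l\kappa_{k,\rho}(u)-\kappa_{k+l,\rho}(u)\big)f_l .
\end{multline*}
By \eqref{eq:ker} and $u^l\kappa_k=\kappa_{k+l}$, the right side has norm at most $Ce^{\rho^2}(\vartheta^\beta+\rho\vartheta)(1+|u|)^{-d-1}$. Summing over $z$ and using $\rho\vartheta=\varsigma$, we get
\[
|\Xi_{k,i}|\le Ce^{\rho^2}(\vartheta^\beta+\varsigma+\nu)\,G(W_i-a)(1+|\zeta_i|+|\zeta_i'|).
\]
Now \eqref{eq:ros} and $\Delta_\vartheta\le\Delta\le L'$ give
\begin{equation}\label{eq:fixed}
\|\bar\Xi_k\|_p\le C_p\big(\vartheta^\beta+(\varsigma+\nu)\Delta\big).
\end{equation}
On the event that $\vartheta$ is selected we also have
\begin{equation}\label{eq:sq}
\sum_i\Omega_i(a)^2\le\frac{Ce^{2\rho^2}}{N^2}\sum_iG(W_i-a)^2\le C\Delta^2\cdot\frac1N\sum_iG(W_i-a).
\end{equation}
By \eqref{eq:ros}, the last average has bounded moments of every order.

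\emph{Step 4: the selected bandwidth.} Let $E_j$ be the event that $2^j\theta$ is selected. For $j\ge1$ this requires $2^{j-1}\theta$ to be inadmissible. Taking $p'$ large in \eqref{eq:adm} gives $\PP(E_j)^{1/(2p)}\le C_p2^{-j(\beta+1)}$ for all $j\ge0$. By \eqref{eq:err}, Cauchy--Schwarz, and \eqref{eq:fixed} with exponent $2p$,
\[
\Big\|\mathbf 1_{E_j}\Big(\sum_i\Omega_i(a)R_i-f(a)\Big)\Big\|_p\le C_p2^{-j}\big(\theta^\beta+(\varsigma+\nu)\Delta\big).
\]
These bounds are summable. If no bandwidth is selected, then the largest candidate, which exceeds $1/2$, is inadmissible. By \eqref{eq:adm} this has probability at most $C_p\theta^{\beta p}$, and the error is then $|f(a)|\le L'$. This proves the first inequality. The second follows in the same way from \eqref{eq:sq}.
\end{proof}

The last lemma shows that, to first order, an unknown position hides a rapidly oscillating signal.

\begin{lema}\label{lem:chi}
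Let $\sigma>0$, and let $\psi:\Pi^d\to(\R^d)^{M+1}$ be a trigonometric polynomial with $|\psi|\le1$ whose frequencies all have norm at least $K$. Let $P_0$ and $P_1$ be the laws of the records \eqref{eq:P01}. Then
\[
\chi^2(P_1,P_0)\le\big(4e^{-s^2K^2}+2\sup|\psi|^2\big)\int_{\Pi^d}|\psi|^2 .
\]
\end{lema}

\begin{proof}
Let $\iota(z)=(M+1)^{-1/2}(z,\dots,z)$, an isometry from $\R^d$ into $(\R^d)^{M+1}$. Write $\xi=\iota(\zeta)+\xi^\perp$, with $\xi^\perp$ orthogonal to the range of $\iota$. Put $\varsigma=\sigma/\sqrt{M+1}$, so that $\varsigma^2\ge s^2/2$. Under $P_0$ the record is equivalent to $(W,\xi^\perp)$, where $W=A+\varsigma\zeta\in\Pi^d$. Since $A$ is uniform, $W$ is uniform, and $W,\zeta,\xi^\perp$ are independent.

The likelihood ratio $dP_1/dP_0$ is the conditional expectation, given $(W,\xi^\perp)$, of
\[
\exp\big(\psi(A)\cdot\xi-|\psi(A)|^2/2\big)=:1+\psi(A)\cdot\xi+\Theta .
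\]
A Gaussian computation given $A$, together with $e^z-1-z\le z^2$ on $[0,1]$, shows that
\[
\E\Theta^2=\int\big(e^{|\psi|^2}-1-|\psi|^2\big)\le\sup|\psi|^2\int|\psi|^2 .
\]
For the linear term, write $\psi(y)=\sum_k\hat\psi_ke^{2\pi\ii k\cdot y}$ and substitute $A=W-\varsigma\zeta$. Using $\E[\zeta e^{-\ii u\cdot\zeta}]=-\ii u\,e^{-|u|^2/2}$, we find
\[
\E[\psi(A)\cdot\xi\mid W,\xi^\perp]=\sum_ke^{2\pi\ii k\cdot W}e^{-2\pi^2\varsigma^2|k|^2}\,\hat\psi_k\cdot\big(\xi^\perp-2\pi\ii\varsigma\,\iota(k)\big).
\]
The summands are orthogonal because $W$ is uniform and independent of $\xi^\perp$. Put $z_k=4\pi^2\varsigma^2|k|^2$, which is at least $2s^2K^2$ for every frequency of $\psi$. The second moment of the sum is at most
\[
\sum_k(1+z_k)e^{-z_k}|\hat\psi_k|^2\le2\sum_ke^{-z_k/2}|\hat\psi_k|^2\le2e^{-s^2K^2}\int|\psi|^2 .
\]
Conditional expectation contracts $L^2$, so $\chi^2(P_1,P_0)$ is at most twice the sum of the two bounds.
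\end{proof}

\end{document}
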